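# The Limits of Equal-Group Calibration for the Private Kruskal-Wallis Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private absolute value Kruskal-Wallis test of Couch, Kazan, Shi, Bray and Groce computes p-values as though its $g$ groups had equal sizes. Its validity rests on their conjecture that equal sizes give the largest critical value. We study this conjecture in the limit where the sample size $n$ grows with $g$ held fixed. For every $g\ge3$ and every fixed privacy parameter $\epsilon$, it is false at all sufficiently small levels $\alpha$. For large $g$ we locate the boundary, assuming $\alpha\le1/2$ and $n\epsilon^2\to\kappa\in[1,\infty]$. The conjecture holds if $\min\{\log(1/\alpha),\kappa/96\}$ is below $(2-o(1))g\log g$, and fails if it is above $(2+o(1))g\log g$. We also give a reference distribution that is valid at every sample size and needs no extra noise.

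## 1 Introduction

Suppose a geneticist wants to know whether a protein level differs among three genotypes, which occur in the proportions $4:4:1$. Because many variants are being screened, she uses the significance level $5\times10^{-8}$. The genotypes are confidential, so even the three group sizes must be protected.

Couch et al. [1] designed a test for such data. They replaced the squares in the Kruskal-Wallis statistic by absolute values, which greatly increased power under privacy. The null distribution of the new statistic depends on the secret group sizes, so they simulate it with equal groups. In support of this choice, they use a normal approximation to show that equal groups maximize the statistic's *expectation*, and they report simulations.

A valid p-value needs the same comparison for *tail probabilities*. We ask how far into the tail their result can be extended. For the geneticist it does not extend far enough: in large samples, her type I error is more than three times the nominal level.

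### 1.1 Our contributions

The first two results concern the limit $n\to\infty$, taken before any limit in $g$ or $\alpha$.

**A fixed number of groups.** For fixed $\epsilon$ and every $g\ge3$, we construct group sizes for which the test exceeds any sufficiently small level. As $\alpha\to0$, the worst type I error is $\alpha^{1-1/g^2+o(1)}$ for odd $g$. For even $g$ it is asymptotic to $\alpha\,2^{g-1}/\binom g{g/2}$. With three groups, the test fails at every $\alpha\le0.001$.

**Many groups.** Our main result is a sharp threshold for large $g$. For fixed $\epsilon$, equal groups are exactly the worst case at all levels from $1/2$ down to $g^{-(2+o(1))g}$, and no further. If instead $n\epsilon^2$ has a limit between $1$ and $(192-o(1))g\log g$, the noise makes them the worst case at every level $\alpha\le1/2$. Neither $2$ nor $192$ can be improved.

**A corrected test.** We give a reference distribution that is valid for all $n$, $\epsilon$, $\alpha$ and group sizes.

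## 2 Background

In this section we describe the test and its large-sample limit, and then discuss earlier work. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 Differentially Private Hypothesis Testing

A database has $n$ rows, each holding one of $g$ group labels and a real value. Under the null hypothesis, the values are i.i.d. given the labels. An algorithm is *$\epsilon$-differentially private* if changing one row changes the probability of any set of outputs by a factor of at most $e^\epsilon$ [2].

Rank the values, breaking ties at random. If group $i$ has size $n_i$ and rank sum $\mathcal R_i$, the statistic of [1] is
$$h_{abs}=c_n\sum_{i=1}^g\Big|\mathcal R_i-\frac{n_i(n+1)}2\Big|,$$
where $c_n=4/(n+1)$ for odd $n$ and $c_n=4(n-1)/n^2$ for even $n$. Couch et al. prove that $\tilde h=h_{abs}+(8/\epsilon)L$ is $\epsilon$-differentially private, where $L$ is an independent standard Laplace variable. Their test compares $\tilde h$ with its null distribution for groups as equal as possible. We take that distribution to be computed exactly.

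### 2.2 The Large-Sample Type I Error

An *allocation* is a probability vector $p\in\mathbb R^g$, and $u$ denotes the equal allocation. For $X\sim N(0,\operatorname{diag}(p)-pp^\top)$, put
$$S_p=\sum_i|X_i|,\qquad T_p(z)=\Pr[S_p>z].$$

**Definition 2.1.** Given $\alpha\in(0,1/2]$ and $\kappa\in(0,\infty]$, let $b=\sqrt{48/\kappa}$ and let $c>0$ solve $\Pr[S_u+bL>c]=\alpha$. Define
$$R_p=\Pr[S_p+bL>c],\qquad \alpha^*=\max_pR_p.$$

**Lemma 2.2.** *Fix $g\ge2$ and $\alpha$, and let $n\to\infty$ with $n\epsilon^2\to\kappa$. If $n_i/n\to p_i$, the type I error of the test tends to $R_p$. Its maximum over all group sizes tends to $\alpha^*$.*

See Appendix A.1 for the proof. A fixed $\epsilon$ corresponds to $\kappa=\infty$ and $b=0$. In the large-sample limit, the conjecture says that $\alpha^*=\alpha$.

### 2.3 Related Work

The use of absolute values in [1] follows Swanberg et al. [3]. Awan and Wang [4] use the resulting test as a benchmark with two groups. Kim and Schrab [5] calibrate private statistics by permutation, at the cost of doubling the noise scale, and Kim [6] uses such calibration in minimax two-sample testing. These works do not decide whether equal-group calibration is valid.

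The variable $S_p$ is also the limit of the scaled $\ell_1$ error of an empirical distribution. Weissman et al. [7] bound that error by a union bound over subsets, a device we borrow. Their work and that of Ordentlich and Weinberger [8] show that the large-deviation exponent depends on the most balanced subset. This is the mechanism behind our result for odd $g$. Such exponents cannot decide the even case or locate the threshold.

Bock et al. [9] study the analogous ordering of tails for weighted sums of independent gamma variables. Our proof uses exponential tilting, Plackett's identity [10], and the simplest case of the Littlewood-Offord inequality [11].

## 3 A Fixed Number of Groups

The statistic is a maximum over sign patterns: $S_p=\max_{\sigma\in\{\pm1\}^g}\sigma\cdot X$. Writing $\theta=\sigma\cdot p$, the variable $\sigma\cdot X$ has variance $1-\theta^2$. The tail therefore depends on how many patterns split the sample almost in half.

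**Lemma 3.1.** *For $z>0$, with sums over the patterns having $|\theta|<1$,*
$$T_p(z)\le\sum_\sigma\bar\Phi\Big(\frac z{\sqrt{1-\theta^2}}\Big).$$
*If all $p_i>0$, then also*
$$T_p(z)\ge\sum_\sigma\bar\Phi\Big(\frac z{\sqrt{1-\theta^2}}\Big)\Big[1-\sum_i\bar\Phi\Big(\frac{z\sqrt{p_i}}{1+|\theta|}\Big)\Big]_+ .$$

This is proved in Appendix A.2. We use it with the standard Mills ratio bounds
$$\frac y{y'}e^{-(y'^2-y^2)/2}\le\frac{\bar\Phi(y')}{\bar\Phi(y)}\le e^{-(y'^2-y^2)/2}\qquad(0<y\le y').\tag{1}$$

Our examples have $g-2$ small groups of mass $\rho$ each, and two large groups sharing the remainder equally. Call this allocation $p^\rho$. For small $\rho$, every pattern that separates the two large groups is nearly balanced.

**Theorem 3.2.** *Fix $g\ge3$ and $\kappa=\infty$. As $\alpha\to0$,*
$$\frac{\alpha^*}{\alpha}\to\frac{2^{g-1}}{\binom g{g/2}}\quad(g\text{ even}),\qquad \alpha^*=\alpha^{1-1/g^2+o(1)}\quad(g\text{ odd}).$$
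*In particular, $\alpha^*>\alpha$ for all sufficiently small $\alpha$.*

*Proof.* Flipping the sign of the largest group changes $\theta$ by at least $2/g$. So at least half of all patterns have $|\theta|\ge1/g$, and for every $p$,
$$T_p(z)\le2^{g-1}\bar\Phi(z)\big(1+e^{-z^2/(2g^2)}\big).$$
Now take $p^\rho$ with $\rho=z^{-3/2}$ and let $z\to\infty$. The $2^{g-1}$ patterns separating the large groups have $z\theta\to0$, while $z\sqrt\rho\to\infty$. The lower bound of Lemma 3.1 then gives $\max_pT_p(z)\sim2^{g-1}\bar\Phi(z)$.

The same lemma gives $T_u(z)\sim\binom g{g/2}\bar\Phi(z)$ for even $g$, and $T_u(z)\sim2\binom g{(g-1)/2}\bar\Phi\big(z/\sqrt{1-g^{-2}}\big)$ for odd $g$. Set $z=c$. ∎

**Theorem 3.3.** *Let $\kappa=\infty$ and $p=(4/9,4/9,1/9)$. Then $R_p>\alpha$ for all $\alpha\le10^{-3}$, and $R_p>3\alpha$ for all $\alpha\le5\times10^{-8}$.*

*Proof.* Define $z$ by $6\bar\Phi(z\sqrt{9/8})=\alpha$. Lemma 3.1 gives $c\le z$. Four patterns have $|\sigma\cdot p|=1/9$, so the lemma and (1) give
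$$\frac{R_p}\alpha\ge\frac23e^{9z^2/160}\big[1-\bar\Phi(0.3z)-2\bar\Phi(0.6z)\big].$$
If $\alpha\le10^{-3}$, then $z\ge3.37$ and the right side is at least $\frac23(1.89)(0.80)>1$. If $\alpha\le5\times10^{-8}$, then $z\ge5.3$ and it is at least $\frac23(4.85)(0.94)>3$. ∎

## 4 Many Groups

We now determine where failure begins.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there is a $g_0$ such that the following holds for all $g\ge g_0$, $\kappa\in[1,\infty]$ and $\alpha\in(0,1/2]$. Put $\Lambda=\min\{\log(1/\alpha),\kappa/96\}$.*

*(a) If $\Lambda\le(2-\eta)g\log g$, then $R_p<\alpha$ for every $p\ne u$. Hence $\alpha^*=\alpha$.*

*(b) If $\Lambda\ge(2+\eta)g\log g$, then $\alpha^*>\alpha$.*

The proof is in Appendices A.3–A.5. Part (a) has no error term, and it covers allocations arbitrarily close to $u$.

**Where the constant comes from.** Informally, suppose the small groups of $p^\rho$ have total mass $w$. Separating the large groups discards half the patterns, but the rest are $1/w$ times as concentrated near $\theta=0$ as they are under $u$. A gain thus needs $w<1/2$. The patterns contribute nearly disjoint events once $z^2w/g$ exceeds $2\log g$. Both conditions can be met when $z^2>4g\log g$, which corresponds to $\log(1/\alpha)\approx2g\log g$. Most of the proof goes into showing that no other allocation succeeds earlier.

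## 5 A Corrected Test

The test can be repaired by changing only its reference distribution.

> **Algorithm: Corrected Absolute Value Kruskal-Wallis Test**
>
> **Input:** a database, $\epsilon$
>
> 1. Compute $\tilde h$ as in Section 2.1.
> 2. Let $H=2\sqrt{n/3}\,\sqrt{2g\log2+2\mathsf e}$, where $\mathsf e$ is standard exponential.
> 3. Let the p-value be $\Pr[H+(8/\epsilon)L'\ge\tilde h]$, over $\mathsf e$ and an independent standard Laplace $L'$.
>
> **Output:** $\tilde h$ and the p-value

**Theorem 5.1.** *The corrected test is $\epsilon$-differentially private. Its type I error is at most $\alpha$ for all $n$, $\epsilon$, $\alpha$ and group sizes.*

See Appendix A.6 for the proof. When $\kappa=\infty$, the corrected critical value on the scale of $S_p$ is $\sqrt{2g\log2+2\log(1/\alpha)}$. Any critical value that is valid for all allocations is at least $\bar\Phi^{-1}(\alpha/2)$, as $p=(1/2,1/2,0,\dots,0)$ shows. The ratio tends to one as $\log(1/\alpha)/g\to\infty$.

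## 6 Conclusion

In large samples with many groups, the comparison of expectations in [1] extends deep into the tail, and two large groups show where it stops. With three groups, failure occurs at levels used in practice.

Our argument gives no numerical value for $g_0$, and it does not cover $g$ growing with $n$. Whether the original test is valid in large samples at $\alpha=0.05$ for every $g$ remains open.

## A Supplementary Proofs

Below, $C$ and $\gamma$ denote large and small positive constants that do not depend on $g$ and may change from line to line. Let $F(a)=\Pr[a+bL>c]$. Then
$$R_p=\mathbb EF(S_p)=\int T_p\,dF,\qquad F(a)\le e^{\ell(a-c)}\quad(0\le\ell\le1/b).\tag{2}$$

### A.1 Proof of Lemma 2.2

Under the null hypothesis the ranks form a uniform permutation. By the joint central limit theorem for rank sums [12], the centered rank sums divided by $\sqrt{n^3/12}$ converge to $X$. Coordinates with $p_i\in\{0,1\}$ have vanishing variance. Hence $\tilde h/(2\sqrt{n/3})$ converges in law to $S_p+bL$.

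This law has no positive atoms, and for $p=u$ its distribution function is strictly increasing on $(0,\infty)$. So the rescaled critical value tends to $c$, the rejection probability tends to $R_p$, and $R_p$ is continuous in $p$. The claim about the maximum follows from compactness of the simplex. ∎

### A.2 Proof of Lemma 3.1

The upper bound is a union bound. For the lower bound, sum the probabilities of the disjoint events $\{\operatorname{sign}X=\sigma,\ \sigma\cdot X>z\}$.

We have $\operatorname{Cov}(\sigma_iX_i,\sigma\cdot X)=p_i(1-\sigma_i\theta)$. Given $\sigma\cdot X=y>z$, the variable $\sigma_iX_i$ is therefore normal with mean $yp_i/(1+\sigma_i\theta)$ and variance at most $p_i$. It is nonpositive with probability at most $\bar\Phi(z\sqrt{p_i}/(1+|\theta|))$. Take a union bound over $i$. ∎

### A.3 Proof of Theorem 4.1(b)

All $o(1)$ terms are uniform as $g\to\infty$. Some pattern has $|\sigma\cdot u|\le1/g$, so for $z\ge0$,
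$$\bar\Phi\big(z/\sqrt{1-g^{-2}}\big)\le T_u(z)\le2^ge^{-z^2/2}.\tag{3}$$
Since $\alpha\ge T_u(c)/2$, we get $c^2\ge(2-o(1))\log(1/\alpha)$. Put $z_0=\min\{c,1/b\}$ and $x_0=z_0/\sqrt g$. As $b^{-2}=\kappa/48$, we have $x_0^2\ge(4+\eta)\log g$ for large $g$.

Fix a small $\delta>0$. Let $I=[(1-\delta)z_0,(1+\delta)z_0]$, and take $p=p^\rho$ with
$$\rho=\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac{2\log g}{z_0^2}<\frac1{2g}.$$
If $K_j$ is a sum of $j$ independent uniform signs, the Berry-Esseen theorem gives, uniformly in $t\ge0$,
$$\mathbb Ee^{-tK_j^2/(2j)}=(1+t)^{-1/2}+O(j^{-1/2}),\tag{4}$$
because the integrand has total variation at most 2.

Let $z\in I$. On the half of the patterns that separate the large groups, $\theta$ is distributed as $\rho K_{g-2}$. It satisfies $|\theta|\le\delta$ except with probability at most $1/(g\delta^2)$. When $|\theta|\le\delta$, the bracket in Lemma 3.1 is at least $1-g\bar\Phi(\sqrt{2\log g})=1-o(1)$. Thus (1) and (4) give, for large $g$,
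$$\frac{T_p(z)}{2^g\bar\Phi(z)}\ge\frac{1-O(\delta)}{2\sqrt{1+4\log^2g/x_0^2}},\qquad\frac{T_u(z)}{2^g\bar\Phi(z)}\le\frac{1+O(\delta)}{x_0}+O(g^{-1/2}).$$
The first bound absorbs its additive errors because it is at least $\gamma/\sqrt{\log g}$. Dividing,
$$\frac{T_u(z)}{T_p(z)}\le(1+O(\delta))\frac{4\log g}{x_0^2}+o(1).$$
For $\delta$ small in terms of $\eta$, we conclude that $T_p\ge(1+\delta)T_u$ on $I$. If $b=0$ we are done.

If $b>0$, then $F(z_0)=\frac12e^{z_0(z_0-c)}$, so
$$R_u\ge T_u(z_0)F(z_0)\ge\exp\big(z_0^2/2-z_0c-o(z_0^2)\big).$$
By (2) and (3), the half-line $z\le0$ contributes at most $e^{-z_0c}$ to $\int T_u\,dF$. An interval $(j,j+1]$ with $j\ge0$ contributes at most
$$2^g\exp\big(z_0+z_0^2/2-z_0c-(j-z_0)^2/2\big).$$
Since $g=o(z_0^2)$, the total contribution from outside $I$ is $o(R_u)$. Therefore $R_p\ge(1+\delta)(1-o(1))R_u>\alpha$. ∎

### A.4 A Local Limit Lemma

The vector $X$ has the law of independent $Y_i\sim N(0,p_i)$ conditioned on $\sum Y_i=0$. We *tilt* the unconditioned law by the weight $e^{\lambda\sum|Y_i|}$, whose mean is
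$$M_p(\lambda)=2^ge^{\lambda^2/2}\prod_i\Phi(\lambda\sqrt{p_i}).$$
Under the tilted law the $Y_i$ are independent, and $Y_i=\sigma_i\sqrt{p_i}\,V_{t_i}$ with $t_i=\lambda\sqrt{p_i}$. Here $\sigma_i$ is a uniform sign, and $V_t$ is an independent $N(t,1)$ variable conditioned to be positive. In A.4 and A.5, expectations refer to the tilted law unless we say otherwise. Put
$$U=\sum Y_i,\quad A=\sum|Y_i|,\quad r_i=gp_i,\quad x=\lambda/\sqrt g,\quad\tau=\max\{1,x\}.$$

We use these elementary facts, uniformly in $t\ge-1$. The density of $V_t$ is log-concave, at most $C$, and at least $\gamma$ on $[t+2,t+3]$. The variable $V_t-t$ has Gaussian tails, and its variance lies in $[\gamma,1]$. It converges with all moments to a standard normal as $t\to\infty$. For $t\ge0$, we have $1+t^2\le\mathbb EV_t^2\le2+t^2$.

**Lemma A.1.** *Let $g\to\infty$ with $0\le\lambda\le2\sqrt{g\log g}$. Form $(U,A)$ from any collection of groups containing a set $G$ of at least $g/2$ groups with $1/2\le r_i\le4$. Let $\mathcal E$ be the event that each sign occurs on at least a quarter of $G$. Then $\Pr[\mathcal E^c]\le2e^{-g/16}$. The law of $(U,A)$ restricted to $\mathcal E$ has a continuous density $q(s,a)$, even and twice continuously differentiable in $s$. For $j=0,2$:*

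*(i) We have $|\partial_s^jq(s,a)|\le C\tau^{-1-j}e^{-|a-\mathbb EA|}$.*

*(ii) Let $Z_1,Z_2,B$ be independent variables, possibly depending on $g$, where $Z_1,Z_2$ are centered normal with variances at least $\gamma$ and $\operatorname{Var}Z_2\le1$. Let $f$ be the density of $(Z_1+B,Z_2)$. If the characteristic functions of this pair and of $(U/\tau,A-\mathbb EA)$ differ by $o(1)$ at each point, then uniformly in $s,a$,*
$$\big|\tau^{1+j}(\partial_s^jq)(\tau s,\mathbb EA+a)-\partial_s^jf(s,a)\big|\le o(1)\,e^{-|a|/2}.$$

*Proof.* Hoeffding's inequality bounds $\Pr[\mathcal E^c]$, and evenness follows by flipping all signs. Let $\chi(\xi,\zeta)=\mathbb E[1_{\mathcal E}e^{i\xi U+i\zeta A}]$.

The density of $V_t$ is bounded and unimodal, so $|\mathbb Ee^{i\omega V_t}|\le C/|\omega|$. Its lower bound on a unit interval gives $|\mathbb Ee^{i\omega V_t}|\le1-\gamma\min\{\omega^2,1\}$. Together these give the bound $(1+\gamma\omega^2)^{-1/2}$. On $\mathcal E$, at least $g/8$ groups of $G$ have each sign. Conditioning on the signs therefore yields
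$$|\chi|\le\Big[\Big(1+\frac{\gamma(\zeta+\xi)^2}g\Big)\Big(1+\frac{\gamma(\zeta-\xi)^2}g\Big)\Big]^{-g/16}\le\frac C{(1+\xi^2+\zeta^2)^4}.\tag{5}$$

For $i\in G$, the variable $|Y_i|$ is of order $\tau/\sqrt g$ with probability at least $\gamma$. So for $\tau|\xi|\le\gamma\sqrt g$,
$$|\mathbb Ee^{i\xi Y_i+i\zeta|Y_i|}|\le\mathbb E|\cos(\xi Y_i)|\le1-\gamma\tau^2\xi^2/g.$$
Multiplying over $G$ and adding $\Pr[\mathcal E^c]$ gives $|\chi|\le3e^{-\gamma\tau^2\xi^2}$ in this range. Its geometric mean with (5) gives
$$|\chi(\xi/\tau,\zeta)|\le Ce^{-\gamma\xi^2}(1+\zeta^2)^{-2}\qquad(|\xi|\le\gamma\sqrt g).$$
By (5) and $\tau=O(\sqrt{\log g})$, the integral of $(1+\xi^2)|\chi(\xi/\tau,\zeta)|$ outside this range tends to zero. Fourier inversion now gives the smoothness of $q$, and gives (i) without its exponential factor. Dominated convergence gives (ii) without its exponential factor.

These bounds also hold with $\lambda\pm1$ in place of $\lambda$, and
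$$q_\lambda(s,a)=q_{\lambda\pm1}(s,a)\,e^{\mp(a-\mathbb EA)}\,\mathbb Ee^{\pm(A-\mathbb EA)}.$$
The last factor is at most $e^{1/2}$, because $\operatorname{Var}A\le1$ under all intermediate tilts. This proves (i). The difference in (ii) is now bounded by both $o(1)$ and $Ce^{-|a|}$, and hence by their geometric mean. ∎

### A.5 Proof of Theorem 4.1(a)

Suppose the claim is false. Then along a sequence $g\to\infty$ there are admissible $\kappa,\alpha$ for which $R_p$ has a maximizer $p\ne u$. We pass to subsequences freely. Steps 1–3 show that the tilted law for $p$ obeys a central limit theorem. Step 4 uses this to show that averaging two groups increases $R_p$.

**Step 1: Choosing the tilt.** Let $m(\ell)$ be the mean of $A$ under allocation $u$ and tilt $\ell$. It is increasing, with $m'\le1$ and $m(\ell)\ge\ell$. Let $\lambda_1$ solve $m(\lambda_1)=c$ if $c\ge m(1)$, and otherwise let $\lambda_1=1$. Put
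$$\lambda=\min\{\lambda_1,1/b\},\qquad m=m(\lambda),\qquad y=\min\{m,c\}.$$
Since $\kappa\ge1$, we have $b\le7$ and $\lambda\ge1/7$.

We claim that $|y-m|\le C$. If $m>c$, then $\lambda\le1$, so $m\le\sqrt{2g/\pi}+1$. On the other hand, $\mathbb ES_u=\sqrt{2(g-1)/\pi}$, and $\operatorname{Var}S_u\le1$ because $S_u$ is a maximum of jointly normal variables of variance at most one. As $c$ is at least the median of $S_u+bL$, the claim follows.

Define
$$\nu(dz)=e^{-\lambda(z-c)}dF(z),\qquad\bar\nu=\nu[y-1,y+1].$$
If $b=0$, then $\nu$ is a unit mass at $c=y$. Otherwise it has the unimodal density $(2b)^{-1}e^{-|z-c|/b-\lambda(z-c)}$. The point $y$ is a mode: either $y=c$, or $\lambda=1/b$ and the density is constant to the left of $c$. In all cases $\bar\nu\ge\gamma$, and every unit interval has $\nu$-mass at most $\bar\nu$.

By (2), the function
$$W(a)=F(a)e^{-\lambda(a-c)}=\int_{z<a}e^{-\lambda(a-z)}\nu(dz)$$
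is at most 1. Its integral over any unit interval is at most $\bar\nu/\lambda$, and its integral over $[y-1,y+2]$ is at least $\gamma\bar\nu/\lambda$. Undoing the tilt gives
$$R_p=\sqrt{2\pi}\,M_pe^{-\lambda c}\,\Omega_p,\qquad\Omega_p=\lim_{\delta\to0}\frac{\mathbb E[W(A);|U|<\delta]}{2\delta}.\tag{6}$$
Given the signs, $U$ is log-concave with variance at least $\gamma$, so its density is at most $C$. Thus $\Omega_p\le C$ for every allocation.

If $\lambda>1$, then $\lambda\le m\le c$, and (6) gives $\alpha\le C2^ge^{-\lambda^2/2}$. Also $\lambda^2\le\kappa/48$. Hence $\lambda^2\le2\Lambda+O(g)$, and eventually
$$x^2\le(4-\eta)\log g.\tag{7}$$

Whenever Lemma A.1 applies, we have
$$\Omega_p=\int W(a)q(0,a)\,da+O(e^{-g/16})\le\frac{C\bar\nu}{\lambda\tau}.\tag{8}$$
It applies to $u$, and Lyapunov's central limit theorem verifies part (ii) with $B=0$. Since $|y-m|\le C$,
$$\Omega_u\ge\gamma\bar\nu/(\lambda\tau).\tag{9}$$

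**Step 2: Few groups are small.** Let $\psi(r)=\log\Phi(x\sqrt r)$ and $k=\varphi/\Phi$. The function $k$ is decreasing, so $\psi'(r)=xk(x\sqrt r)/(2\sqrt r)$ is decreasing. Put
$$\Delta(r)=\psi(1)+\psi'(1)(r-1)-\psi(r)\ge0,\qquad D(\ell)=\log\frac{M_u(\ell)}{M_p(\ell)}.$$
As $\sum r_i=g$, we have $D(\lambda)=\sum\Delta(r_i)$. The same concavity shows that $D(\ell)\ge0$ for every $\ell\ge0$. Since $R_p\ge R_u$, equations (6) and (9) give
$$0\le D(\lambda)\le\log(\Omega_p/\Omega_u)=O(\log g).\tag{10}$$

Choose constants $1/2<w_0<w_1<2/(4-\eta)$. For $r\le w_0$, by (7) and $x\ge\gamma/\sqrt g$,
$$\Delta(r)\ge\int_{w_0}^{w_1}\big(\psi'(t)-\psi'(1)\big)dt\ge\gamma\,x\,\varphi(x\sqrt{w_1})\ge g^{-1+\gamma}.$$
So only $o(g)$ groups have $r_i<w_0$. At most $g/4$ have $r_i>4$. Lemma A.1 therefore applies to $p$, even after two groups are removed. Equations (8)–(10) now improve to $D(\lambda)=O(1)$.

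We have $D'(\lambda)=m-\mathbb EA$. The second derivative $D''$ is the difference of the variances of $A$ under $u$ and $p$, so $|D''|\le1$. For $0<H\le\lambda$, Taylor's theorem and $D(\lambda\pm H)\ge0$ give
$$|m-\mathbb EA|\le\frac{D(\lambda)}H+\frac H2\sup_{|\ell-\lambda|\le H}|D''(\ell)|.\tag{11}$$
Taking $H=1/7$ shows that $|y-\mathbb EA|\le C$.

**Step 3: No group is large.** We show that
$$\max p_i=O(g^{-1/2}),\qquad\lambda\max p_i=o(\tau),\qquad\operatorname{Var}U\asymp\tau^2.\tag{12}$$
For the last claim, note that $\operatorname{Var}U\asymp1+x^2g^{-1}\sum r_i^2$ and $\sum r_i^2\ge g$.

**Case 1: $x$ is bounded.** Integrating $\psi'$ and using the monotonicity of $k$ gives $\Delta(r)\ge\frac12xk(x)(\sqrt r-1)^2$. Hence $\sum(\sqrt{r_i}-1)^2\le C/x$. It follows that $\max r_i\le2+C/x$ and $\sum r_i^2\le8g+C/x^2$, which imply (12).

**Case 2: $x\to\infty$.** Outside groups of total mass $o(1)$, we have $t_i\ge x\sqrt{w_0}\to\infty$. For these groups, $V_{t_i}-\mathbb EV_{t_i}$ can be coupled to a standard normal with uniformly vanishing $L^2$ error. So $A-\mathbb EA$ converges to $N(0,1)$. For the same reason, $D''\to0$ uniformly within any fixed distance of $\lambda$. Taking $H$ large in (11) gives $\mathbb EA-m\to0$.

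The variable $A$ is independent of the signs, and $U/x$ differs from $g^{-1/2}\sum\sigma_ir_i$ by $O(1/x)$ in $L^2$. Put
$$v=\frac1g\sum_{r_i\le g^{1/4}}r_i^2\ge w_0^2-o(1),\qquad B=\frac1{\sqrt g}\sum_{r_i>g^{1/4}}\sigma_ir_i.$$
For fixed $\xi$, the product of $\cos(\xi r_i/\sqrt g)$ over $r_i\le g^{1/4}$ is $e^{-v\xi^2/2}+o(1)$. So Lemma A.1(ii) applies with variances $v$ and $1$, and
$$f(0,a)=\frac\Gamma{2\pi}e^{-a^2/2},\qquad\Gamma=v^{-1/2}\,\mathbb Ee^{-B^2/(2v)}.$$
For $u$ the same formula holds with $\Gamma=1$. Using (8), the bounds on the integrals of $W$, and $\mathbb EA-m\to0$, we obtain $\Omega_p/\Omega_u=\Gamma+o(1)$. By (10), $\Gamma\ge1-o(1)$. In particular, $v\le1+o(1)$.

Suppose $\operatorname{Var}B\to\infty$. If the largest coefficient of $B$ tends to infinity, flipping its sign shows that any fixed bounded interval eventually has probability at most $1/2$. If the coefficients stay bounded, that probability tends to zero by Berry-Esseen. Either way $\Gamma\le1/(2w_0)+o(1)$, which is impossible because $w_0>1/2$.

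So $\operatorname{Var}B$ is bounded. The groups with $r_i>g^{1/4}$ then have total mass at most $g^{-1/4}\operatorname{Var}B=o(1)$, and Cauchy-Schwarz gives $v\ge1-o(1)$. Now $\Gamma\ge1-o(1)$ forces $B\to0$ in probability. As $\mathbb EB^4\le3(\operatorname{Var}B)^2$ is bounded, $\operatorname{Var}B\to0$. Therefore $\sum r_i^2\sim g$ and $\max r_i=o(\sqrt g)$, which imply (12).

**Step 4: Averaging two groups.** Let $p_1$ be the largest mass and $p_2$ the smallest. Put $P=p_1+p_2$ and $\mu_0=(p_1-p_2)/P\in(0,1]$. By (12),
$$1/g\le P\le Cg^{-1/2},\qquad\lambda P=o(\tau).$$
Let $R(\mu)$ be the rejection probability when these two masses are replaced by $P(1\pm\mu)/2$. We show that $R(0)>R(\mu_0)$.

Before tilting, $(Y_1+Y_2,Y_1-Y_2)$ is normal with both variances $P$ and correlation $\mu$. Call its density $N_\mu(s,d)$. In these coordinates, $|Y_1|+|Y_2|=\max\{|s|,|d|\}$. Let $U',A',M'$ be the sums and the tilting constant for the other groups. With $\mathbb E_0$ denoting untilted expectation,
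$$R(\mu)=\sqrt{2\pi}\;\mathbb E_0\int F\big(A'+\max\{|U'|,|d|\}\big)N_\mu(U',d)\,dd.\tag{13}$$
At $\mu=1$ this is read as a limit. Apply Lemma A.1 to $(U',A')$, and let $q$ and $\mathcal E$ now refer to this pair. Split (13) as $R=R_1+R_2$, the contributions of $\mathcal E$ and $\mathcal E^c$. Put $Q=M'e^{\lambda^2P/2-\lambda c}$.

*The main part.* Let
$$J(s,a)=\int q(s,z-a)\,\nu(dz),$$
which is nonnegative and even in $s$. Write $F$ in (13) as a mixture of indicators with thresholds $z$, and set $a=z-A'$. Only the region $a>|s|$ depends on $\mu$. So, up to a constant independent of $\mu$,
$$R_1(\mu)=2\sqrt{2\pi}\,M'e^{-\lambda c}\iint_{a>|s|}e^{\lambda a}J(s,a)\int_a^\infty N_\mu(s,d)\,dd\,ds\,da.$$
Plackett's identity states that $\partial_\mu N_\mu=P\,\partial_s\partial_dN_\mu$. For $0<\mu<1$, differentiate and then integrate by parts in $s$ to get
$$-R_1'(\mu)=2\sqrt{2\pi}\,PM'e^{-\lambda c}\int_0^\infty e^{\lambda a}\Big[J(a,a)w(a,a)-\int_0^aJ_s(s,a)w(s,a)\,ds\Big]da,\tag{14}$$
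where
$$w(s,a)=N_\mu(s,a)-N_\mu(-s,a)=N_\mu(s,a)\big(1-e^{-\beta sa}\big),\qquad\beta=\frac{2\mu}{P(1-\mu^2)}.$$
The first term in the bracket is nonnegative, and we discard it.

By Lemma A.1(i) and $J_s(0,a)=0$, we have $|J_s|\le C\bar\nu|s|/\tau^3$ everywhere. We claim that
$$-J_s(s,a)\ge\gamma\bar\nu s/\tau^3\qquad(0<s<a,\ |a-\lambda P|\le1/4).\tag{15}$$
By (12) and Lyapunov's theorem, Lemma A.1(ii) applies with $B=0$ and variances $\operatorname{Var}U'/\tau^2\asymp1$ and $\operatorname{Var}A'\asymp1$. The covariance is zero by symmetry. Since $\operatorname{Var}U'\ge1-P$ and $\lambda P=o(\tau)$, the range in (15) has $s\le\frac12\sqrt{\operatorname{Var}U'}$. There the normal density has $f_{ss}(s/\tau,\cdot)<0$, and $f_{ss}\le-\gamma$ when its second argument is bounded. For $z\in[y-1,y+1]$, that argument $z-a-\mathbb EA'$ is bounded, because $y=\mathbb EA'+\lambda P+O(1)$. The error in Lemma A.1(ii) has $\nu$-integral $o(\bar\nu)$. Thus $J_{ss}\le-\gamma\bar\nu/\tau^3$ in this range, and (15) follows.

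The measure $e^{\lambda a}N_\mu(s,a)\,ds\,da$ on $\{a>|s|\}$ has mass between $\frac14e^{\lambda^2P/2}$ and $e^{\lambda^2P/2}$. After normalization, it is the tilted law of
$$(s,a)=\big(|Y_1|-|Y_2|,\ |Y_1|+|Y_2|\big)$$
for the masses $P(1\pm\mu)/2$. The following hold uniformly in $\mu$:

- With probability at least $\gamma$, we have $V_{t_1}\ge t_1+3$ and $V_{t_2}\le t_2+1$. Then $s\ge\sqrt P$, so $1-e^{-\beta sa}\ge\mu/2$.
- For all $0<s<a$, we have $1-e^{-\beta sa}\le C\mu(1+a^2/P)$.
- The variable $a-\lambda P$ has Gaussian tails of scale $\sqrt P=O(g^{-1/4})$. So $\mathbb E[a(1+a^2/P);\,|a-\lambda P|>1/4]$ is smaller than every negative power of $g$.

Inserting these and (15) into (14) gives $-R_1'(\mu)\ge\gamma\mu\bar\nu P^{3/2}\tau^{-3}Q$. Hence
$$R_1(0)-R_1(\mu_0)\ge g^{-C}\mu_0^2Q.\tag{16}$$

*The remaining part.* We use $F(a)\le e^{\lambda(a-c)}$ and $\mathbb E_0[e^{\lambda A'};\mathcal E^c]\le2M'e^{-g/16}$. Write $a=\max\{|s|,|d|\}$. For $|\mu|\le1/2$,
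$$|\partial_\mu^2N_\mu(s,d)|\le CP^{-1}(1+a^2/P)^2e^{-a^2/(2P)}.$$
Completing the square gives $|R_2''(\mu)|\le g^Ce^{-g/16}Q$. The function $R_2$ is even, so for $\mu_0\le1/2$,
$$|R_2(\mu_0)-R_2(0)|\le g^Ce^{-g/16}\mu_0^2Q.\tag{17}$$

For any $\mu\in[0,1]$, the conditional law of $d$ given $s$ is $N(\mu s,P(1-\mu^2))$. Therefore
$$\int e^{\lambda a}N_\mu(s,d)\,dd\le\frac{e^{-s^2/(2P)}}{\sqrt{2\pi P}}\Big(e^{\lambda|s|}+2e^{\lambda\mu|s|+\lambda^2P(1-\mu^2)/2}\Big)\le\frac{3e^{\lambda^2P/2}}{\sqrt{2\pi P}}.$$
This gives $0\le R_2\le g^Ce^{-g/16}Q$, so (17) also holds for $\mu_0>1/2$.

For large $g$, equations (16) and (17) give $R(0)>R(\mu_0)$. This contradicts the maximality of $p$. ∎

### A.6 Proof of Theorem 5.1

The p-value is a function of $\tilde h$ and public quantities, so the output is private.

Let $\mathcal R$ be the sum of a uniformly random $j$-subset of $\{1,\dots,n\}$, and put $\operatorname{sh}(t)=\sinh(t)/t$. The Gaussian binomial formula gives
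$$\mathbb Ee^{t(\mathcal R-\mathbb E\mathcal R)}=\prod_{i=1}^j\frac{\operatorname{sh}((n-j+i)t/2)}{\operatorname{sh}(it/2)}\le\exp\Big(\frac{t^2j(n-j)(n+1)}{24}\Big).$$
The inequality holds because $t^2/6-\log\operatorname{sh}(t)$ increases on $(0,\infty)$. Thus the centered rank sum of any union of groups is sub-Gaussian with variance parameter $n^2(n+1)/48$.

The centered rank sums of the groups add to zero, and $c_n\le4/(n+1)$. So $h_{abs}$ is at most $8/(n+1)$ times the largest centered rank sum among the $2^g$ unions of groups. Chernoff's bound and a union bound give, for $z\ge0$,
$$\Pr\big[h_{abs}>2\sqrt{n/3}\,z\big]\le\min\{1,2^ge^{-z^2/2}\}=\Pr\big[H>2\sqrt{n/3}\,z\big].$$
Hence $H$ stochastically dominates $h_{abs}$ for all group sizes. Adding independent Laplace noise preserves this ordering, so the p-value is valid. ∎
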